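# HiDeRL: Nonepisodic RL with Hidden States at the Kernel Bandit Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning (RL) from a single trajectory of an unknown nonlinear system whose state is never seen. The agent reads an unknown sensor with finitely many outputs and competes with the best output-feedback controller of unlimited memory. The disturbances are Gaussian, and the dynamics depend on the input through a reproducing kernel Hilbert space. We assume neither observability nor any regularity in the state. If the input kernel has maximum information gain $\Gamma_T=T^{\alpha+o(1)}$ with $\alpha<1$, our algorithm, ***Hi**dden-state **De**sign **RL*** (HiDeRL), has regret $T^{(1+\alpha)/2+o(1)}$, and no algorithm has a smaller exponent. Thus, in every state dimension, the minimax exponent is that of a kernel bandit with no state at all. The disturbances are essential. Without them, the minimax regret is $T^{1-o(1)}$, even for three-dimensional contractions of any finite smoothness.

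## 1 Introduction

An agent that learns on a physical system usually cannot reset it. Sukhija et al. (2024) showed that resets are not needed for nonlinear dynamics in a reproducing kernel Hilbert space (RKHS). Their algorithm, NeoRL, has regret $O(\Gamma_T\sqrt T)$, where $\Gamma_T$ is the information gain of a kernel on states and inputs. They leave lower bounds open. For the Matérn kernel, their bound is sublinear only when the smoothness exceeds half the joint dimension.

NeoRL also needs exact measurements of the whole state. A physical agent has a few sensors of finite resolution, and may not know what they measure. It must then act on its history. Even when the system forgets exponentially fast, the relevant history has length of order $\log T$, so generic regression on histories takes place in a growing dimension. Guarantees for partially observed systems typically avoid this problem by assuming linear dynamics, or a sensor that reveals the state distribution (cf. Section 4).

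We determine the optimal regret exponent without either assumption. NeoRL uses bounded dynamics and Gaussian disturbances to prove ergodicity. We show that the same two properties remove the hidden state from the exponent altogether.

**Contributions**

1. We show that filtering preserves the information gain exponent. There is one kernel on histories that represents the output predictor of every admissible system and has essentially the complexity of the kernel on a single input.
2. We propose HiDeRL and prove that its regret is $O(T^{(1+\alpha)/2+\eta})$ for any prescribed $\eta>0$ whenever the input kernel has $\Gamma_T=O(T^\alpha)$. A lower bound of order $\sqrt{T\Gamma_T/\log T}$ matches the exponent. To our knowledge, this is the first minimax rate for partially observed control with kernels of polynomial information gain.
3. We prove that the exponent jumps to one when the disturbances are removed.

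## 2 Problem Setting

The system is
$$
x_{t+1}=f^*(x_t,u_t)+w_t,\qquad y_t\sim O^*(\cdot\mid x_t). \tag{1}
$$
The state $x_t\in\mathbb R^{d_x}$ is hidden, and $x_0$ is arbitrary. At time $t$ the agent sees $y_t$ in a finite set $\mathcal Y$, chooses $u_t$ in a compact set $\mathcal U\subset\mathbb R^{d_u}$, and pays $c(y_t,u_t)\in[0,1]$. The cost is known and Hölder continuous in $u$. Both $f^*$ and $O^*$ are unknown. An unknown state cost in $[0,1]$ fits this model if the sensor reports a bit with that mean.

**Task.** The benchmark and the regret are
$$
A^*=\inf_\pi\limsup_{N\to\infty}\frac1N\,\mathbb E_\pi\sum_{t<N}c(y_t,u_t),\qquad R_T=\mathbb E\sum_{t<T}c(y_t,u_t)-TA^*.
$$
The infimum is over all randomized policies that use the entire input-output history, and it is taken with knowledge of $f^*$ and $O^*$. The system is never reset.

### 2.1 Assumptions

**Assumption 2.1 (Process noise).** The $w_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$.

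**Assumption 2.2 (Dynamics).** Let $k$ be a Hölder continuous kernel on $\mathcal U$ with $k(u,u)\le1$. The map $f^*$ is measurable, and $\|f^*_j(x,\cdot)\|_k\le B$ for all $x$ and $j$.

Restriction to a fixed state does not increase an RKHS norm. Hence Assumption 2.2 follows from the RKHS assumption of NeoRL for the radial basis function (RBF) kernel, the Matérn kernels, and every other normalized stationary Hölder kernel. It also allows dynamics that are nowhere continuous in $x$. As in NeoRL, it implies that $f^*$ is bounded.

**Assumption 2.3 (Sensor).** $O^*$ is measurable, and $\mathbb E_{x\sim\mathcal N(0,\sigma^2I)}O^*(y\mid x)\ge p_0>0$ for every $y\in\mathcal Y$.

Every sensor satisfies this for some $p_0$ once outputs of probability zero are deleted. Examples are a quantized measurement of some coordinates, with or without noise, and a single threshold bit.

We write $\mathcal S$ for the class of systems $S=(f,O)$ satisfying these assumptions. The agent knows $\mathcal S$ and $T$. The maximum information gain (Srinivas et al., 2012) refers to the inputs only:
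$$
\Gamma_T=\max_{u_1,\dots,u_T\in\mathcal U}\tfrac12\log\det\big(I+[k(u_i,u_j)]_{i,j\le T}\big).
$$

A *word* is a sequence $h=(y_1,u_1,\dots,y_\ell,u_\ell)$. Start $S$ from $\mathcal N(0,\sigma^2I)$, apply the inputs in $h$, and condition on the outputs in $h$. The *predictor* $F_S(y\mid h)$ is the probability that the next output is $y$.

Lemma A.1 gives a constant $\lambda\in(0,1)$ such that the last $\ell$ pairs determine this probability up to $(1-\lambda)^\ell$. We fix
$$
L=\lceil4\lambda^{-1}\log T\rceil
$$
and call words of length $L$ *windows*.

**Theorem 2.4 (Filtering preserves the information gain exponent).** *Let Assumptions 2.1–2.3 hold, and let $\Gamma_T=O(T^\alpha)$ with $\alpha\in[0,1)$. For every $\varepsilon>0$ and all large $T$, there is a map $\Phi$ from windows to the unit ball of a Hilbert space with the following properties.*

1. *For all $S\in\mathcal S$ and $y\in\mathcal Y$, there is $\theta_{S,y}$ with $\|\theta_{S,y}\|\le T^\varepsilon$ and $F_S(y\mid h)=\langle\theta_{S,y},\Phi(h)\rangle$ for all windows $h$.*
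2. *If $\Sigma$ is a finite nonnegative combination of the operators $\Phi(h)\Phi(h)^\top$ with total weight at most $T$, then $\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big)\le T^{\alpha+\varepsilon}$.*

A predictor is a nonlinear function of $L$ inputs and $L$ outputs. The theorem says that its effective dimension nevertheless has the exponent of a function of one input.

## 3 HiDeRL

Theorem 2.4 turns prediction into kernel regression. The confidence intervals used by NeoRL would still lose a factor $\sqrt{\Gamma_T}$, and such a loss cannot be avoided for general adaptively collected data (Lattimore, 2023). HiDeRL therefore fixes its experiments before each phase and eliminates models between phases.

Given $\eta>0$, put $\varepsilon=\min\{\eta/7,(1-\alpha)/100\}$ and
$$
\kappa=T^\varepsilon,\quad n=\lceil T^{(1+\alpha)/2}\rceil,\quad M=\lceil\log^3T\rceil,\quad \beta=6\kappa^4,\quad \Delta=\kappa^2T^\alpha/n\le\kappa^{-48}.
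$$
We multiply the features of Theorem 2.4 by $\kappa^{-2}$, so that
$$
\|\Phi(h)\|\le\kappa^{-2},\qquad\|\theta_{S,y}\|\le\kappa^3,\qquad\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big)\le\kappa T^\alpha. \tag{2}
$$

**Planning on windows.** Write $k_u=k(u,\cdot)$. Choose a set $\mathcal U_T\subset\mathcal U$ of size $T^{O(1)}$ such that rounding to it changes $k_u$ and $c(y,u)$ by at most $T^{-2}$. Let $\mathcal W=(\mathcal Y\times\mathcal U_T)^L$. We work in the finite-dimensional span of $\Phi(\mathcal W)$.

A predictor $F=F_S$ defines a finite Markov decision process (MDP) on $\mathcal W$. At window $h$, the output is drawn from $F(\cdot\mid h)$ and the agent chooses $u$. The next window $h\oplus(y,u)$ is obtained by appending $(y,u)$ and dropping the oldest pair. Since $F>0$, this MDP is communicating. It therefore has a constant optimal average cost $A(F)$ and a bias $v_F$ satisfying (Puterman, 2014, Chapters 8–9)
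$$
A(F)+v_F(h)=\sum_yF(y\mid h)\min_{u\in\mathcal U_T}\big[c(y,u)+v_F(h\oplus(y,u))\big]. \tag{3}
$$
Let $\pi_F(h,y)$ be a minimizer. An *experiment* is a pair $e=(\pi,h)$ of such a policy and a window. We write $\mathbb E^e_F$ for the chain $(h_t)$ generated by $F$ and $\pi$ from $h_0=h$.

**Running an experiment without a reset.** A *block* for $e=(\pi,h)$ with horizon $H$ has two parts.

1. The agent applies a fixed input $u_\circ\in\mathcal U_T$ for $L\lceil8G\log T\rceil$ steps, where $G$ is the constant of Lemma A.1.
2. It overwrites its stored window with $h_0=h$. It then follows $\pi$ for $L+H$ steps, updating $h_t$ with the real inputs and outputs.

For $t\ge L$ the stored window is the real one. Only these last $H$ steps are used for estimation.

> **Algorithm 1: HiDeRL**
>
> **Init:** Obtain a set $\mathcal M_0\subset\{F_S:S\in\mathcal S\}$ from the $O(\log T)$ warm-up steps of Lemma B.2.
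>
> **For** $j=0,1,\dots$, until time $T$, with $H_j=2^j$:
>
> 1. *Prepare the design.* Pick any $\bar F\in\mathcal M_j$. Let $\mathcal E_j=\{\pi_F:F\in\mathcal M_j\}\times\mathcal W$. Choose a distribution $\xi_j$ on $\mathcal E_j$ that maximizes the determinant of
> $$V_j=I+n\,\mathbb E_{e\sim\xi_j}\mathbb E^e_{\bar F}\sum_{t=L}^{L+H_j-1}\Phi(h_t)\Phi(h_t)^\top.$$
> Put $s_j(h)=\|V_j^{-1/2}\Phi(h)\|$.
> 2. *Collect measurements.* Run $Mn$ blocks of horizon $H_j$ with independent $e\sim\xi_j$. Compute $\hat F_j$ from (4).
> 3. *Update the models.* With $\delta_j=\kappa^5\sqrt{\Delta/H_j}$, set
> $$\mathcal M_j'=\{F\in\mathcal M_j:|F(y\mid h)-\hat F_j(y\mid h)|\le\beta s_j(h)\text{ for all }y\text{ and }h\in\mathcal W\},$$
> $$\mathcal M_{j+1}=\{F\in\mathcal M'_j:A(F)\le\textstyle\inf_{\mathcal M'_j}A+\delta_j\}.$$
>
> If a model set is empty, act arbitrarily.

**Estimation.** Split the blocks of a phase into $M$ groups of size $n$. For each group and each $y$, start from $\theta_0=0$ and process block $i$ by
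$$
\theta_i=\theta_{i-1}+\gamma V_j^{-1}\Big(\sum_{t=L}^{L+H_j-1}\Phi(h_t)\big(\mathbf 1\{y_t=y\}-\langle\theta_{i-1},\Phi(h_t)\rangle\big)-\frac{\theta_{i-1}}n\Big),\qquad\gamma=2\kappa\log T. \tag{4}
$$
Let $\hat F_j(y\mid h)$ be a median of the $M$ values $\langle\theta_n,\Phi(h)\rangle$. We use a single pass because outputs reappear in later windows, so the empirical covariance is correlated with the regression noise.

**Picking the horizon $H_j$.** Long blocks are needed to amortize the cost of switching policies. However, a design computed under $\bar F$ is useful only if $\bar F$ predicts which windows a long block visits. Doubling resolves this: the accuracy gained at horizon $H_j$ makes all surviving models comparable at horizon $2H_j$.

### 3.1 Theoretical Results

**Theorem 3.1 (Cumulative regret of HiDeRL).** *Let Assumptions 2.1–2.3 hold, and let $\Gamma_T=O(T^\alpha)$ with $\alpha\in[0,1)$. For every $\eta>0$, HiDeRL satisfies*
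$$
R_T\le C\,T^{(1+\alpha)/2+\eta}
$$
*for all $T$, all $x_0$ and all systems in $\mathcal S$. The constant $C$ depends only on $\mathcal S$, $c$, $\alpha$ and $\eta$.*

Both lower bounds use one known sensor and cost. With $\mathsf N$ the standard normal distribution function, take
$$
\mathcal Y=\{0,1\},\qquad O(1\mid x)=\mathsf N(x^{(1)}),\qquad c(y,u)=1-y,\qquad x_0=0. \tag{5}
$$

**Theorem 3.2 (Lower bound).** *Let the RKHS of $k$ be infinite-dimensional, and assume (5). There is $c_0>0$ such that, for all large $T$, every algorithm has $R_T\ge c_0\sqrt{T\Gamma_T/\log T}$ on some system satisfying Assumptions 2.1–2.3 with $p_0=1/2$.*

Thus, if $\Gamma_T=T^{\alpha+o(1)}$ with $\alpha<1$, the minimax regret is $T^{(1+\alpha)/2+o(1)}$ for (5), and no other sensor class or cost allowed above has a larger exponent. The known rates for $\Gamma_T$ (Scarlett et al., 2017; Vakili et al., 2021) give the following, for every $d_x$.

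| Input kernel | Minimax regret |
|---|---|
| RBF | $T^{1/2+o(1)}$ |
| Matérn with smoothness $\nu$ | $T^{(\nu+d_u)/(2\nu+d_u)+o(1)}$ |

Forgetting and finite smoothness alone do not give these rates.

**Theorem 3.3 (No polynomial rate without process noise).** *Let $\sigma=0$, $d_x=3$ and $\mathcal U=[0,1]$, and assume (5). Fix $\nu,B>0$. Let $\mathcal G$ consist of the $\frac12$-Lipschitz maps $f$ whose coordinates have norm at most $B$ in the Matérn-$\nu$ RKHS on $\mathbb R^3\times\mathcal U$. For every $\eta>0$ and all large $T$, every algorithm has $R_T\ge T^{1-\eta}$ for some $f\in\mathcal G$.*

For every fixed $\sigma>0$, Theorem 3.1 gives regret $T^{(\nu+1)/(2\nu+1)+o(1)}$ on the same class $\mathcal G$.

**Proof sketch.** Gaussian smoothing gives the one-step filtering operator a rapidly convergent expansion. We show that the predictor is holomorphic in the coefficients, on a neighborhood whose size does not depend on $L$. Its Taylor series yields the features of Theorem 2.4. Dimensions and amplitudes both multiply under tensor products, which preserves their exponent.

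For Theorem 3.1, overwriting the stored window changes the law of the future by only a constant factor. The agent can therefore explore from every starting window. The resulting bounds are uniform in the start, so they imply the exponential moment bounds needed to double the horizon.

For Theorem 3.3, a noiseless hidden coordinate checks arbitrarily many inputs at high precision, while the smoothness constraint is paid only once, at the readout.

## 4 Related Work

**Nonlinear systems with observed states.** Kakade et al. (2020) study episodic control with RKHS dynamics. NeoRL and its successor SOMBRL (Sukhija et al., 2024, 2025) treat a single trajectory, as do Muehlebach et al. (2025) under persistent excitation. Vakili and Olkhovskaya (2024) study average-reward kernel MDPs, and Hu and Simchi-Levi (2026) determine the minimax exponent for episodic Sobolev kernel RL. These works observe the state and compete with state feedback. Our benchmark uses the same sensor as the agent, so our rates do not replace theirs when the state is measured exactly.

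**Partially observed systems.** Lale et al. (2020) treat linear dynamics. For finite average-reward models, Xiong et al. (2022) obtain regret of order $T^{2/3}$ under rank conditions, and Russo et al. (2025) obtain $\tilde O(\sqrt T)$ with a known full-rank sensor. Liu et al. (2022) study revealing sensors in the episodic setting. Finite-window methods (Kara and Yüksel, 2022; Jordan and Kamgarpour, 2026) use filter stability, as we do. Estimating each window separately, however, incurs a cost exponential in $L$. Theorem 2.4 removes that cost.

**Kernel bandits.** The rate $\tilde O(\sqrt{T\Gamma_T})$ goes back to Valko et al. (2013). Lower bounds are due to Scarlett et al. (2017) for standard kernels and to Ma and Scarlett (2026) in general. Theorem 3.2 transfers such a bound to (1), and we prove it for completeness. Elimination with optimal designs and robust estimates follows Kiefer and Wolfowitz (1960) and Camilleri et al. (2021). Wagenmaker and Jamieson (2022) use designs over policies.

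**Techniques.** Lemma A.1 uses the backward kernels of filter stability theory (Del Moral and Guionnet, 2001). Lemma A.3 is in the spirit of the analyticity results of Han and Marcus (2006) and Rugh (2010). Cohen and DeVore (2016) use local Taylor series to bound widths under holomorphic maps, with a loss in the exponent that the tensor structure avoids here. Lemma B.3 is a delayed form of the lemma of Khas'minskii (1959). Recursion (4) is preconditioned stochastic gradient descent (cf. Bach and Moulines, 2013). Combination locks are standard in lower bounds (Krishnamurthy et al., 2016), and Maass and Sontag (1999) showed that Gaussian noise limits the languages that analog systems recognize.

## 5 Conclusion

Under Gaussian disturbances, learning to control a bounded nonlinear system through a finite sensor has the minimax exponent of a kernel bandit on its inputs. The hidden dimension, the lack of observability and the absence of resets do not change this exponent, whereas removing the disturbances can raise it to one.

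The result is statistical and asymptotic. HiDeRL is not computationally efficient, and our constants grow very quickly with $d_x$, $B/\sigma$, $1/p_0$ and $1/\eta$. Real-valued sensors and unbounded dynamics are not covered.

## References

- Bach, F. and Moulines, E. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
- Camilleri, R., Jamieson, K., and Katz-Samuels, J. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- Cohen, A. and DeVore, R. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*, 2016.
- Del Moral, P. and Guionnet, A. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. IHP Probab. Stat.*, 2001.
- Han, G. and Marcus, B. Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inf. Theory*, 2006.
- Hu, H. and Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
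- Jordan, P. and Kamgarpour, M. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
- Kara, A. and Yüksel, S. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*, 2022.
- Khas'minskii, R. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 1959.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- Krishnamurthy, A., Agarwal, A., and Langford, J. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- Lale, S., Azizzadenesheli, K., Hassibi, B., and Anandkumar, A. Logarithmic regret bound in partially observable linear dynamical systems. *NeurIPS*, 2020.
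- Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- Liu, Q., Chung, A., Szepesvári, C., and Jin, C. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- Ma, C. and Scarlett, J. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- Maass, W. and Sontag, E. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Comput.*, 1999.
- Muehlebach, M., He, Z., and Jordan, M. The sample complexity of online reinforcement learning: A multi-model perspective. arXiv:2501.15910, 2025.
- Puterman, M. *Markov Decision Processes*. Wiley, 2014.
- Rugh, H. Cones and gauges in complex spaces: Spectral gaps and complex Perron–Frobenius theory. *Ann. Math.*, 2010.
- Russo, A., Metelli, A., and Restelli, M. Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. *AISTATS*, 2025.
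- Scarlett, J., Bogunovic, I., and Cevher, V. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.
- Sukhija, B., Treven, L., Dörfler, F., Coros, S., and Krause, A. NeoRL: Efficient exploration for nonepisodic RL. *NeurIPS*, 2024.
- Sukhija, B., Treven, L., Sferrazza, C., Dörfler, F., Abbeel, P., and Krause, A. SOMBRL: Scalable and optimistic model-based RL. *NeurIPS*, 2025.
- Vakili, S., Khezeli, K., and Picheny, V. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- Vakili, S. and Olkhovskaya, J. Kernel-based function approximation for average reward reinforcement learning: An optimist no-regret algorithm. arXiv:2410.23498, 2024.
- Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
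- Wagenmaker, A. and Jamieson, K. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*, 2022.
- Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2004.
- Xiong, Y., Chen, N., Gao, X., and Zhou, X. Sublinear regret for learning POMDPs. *Prod. Oper. Manag.*, 2022.

# Appendices

For the upper bounds, we rescale the state so that $\sigma=1$. Constants are uniform over $\mathcal S$ and independent of $T$. We take $T$ large, since $R_T\le T$ covers the remaining values.

## A Bounding the complexity of the predictors

Let $\mathcal C=[-B,B]^{d_x}$, which contains the range of $f$, and let $\varphi$ be the standard Gaussian density. For bounded measurable $\psi$ on $\mathcal C$, define
$$
(K_{y,u}\psi)(m)=\int\varphi(x-m)\,O(y\mid x)\,\psi(f(x,u))\,dx.
$$
For a word $h$, put $K_h=K_{y_1,u_1}\cdots K_{y_\ell,u_\ell}$. The function $o_y=K_{y,u}1$ does not depend on $u$, and
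$$
F_S(y\mid h)=\frac{K_ho_y(0)}{K_h1(0)}. \tag{6}
$$

**Lemma A.1 (Forgetting).** *There are constants $G\ge1$ and $p,\lambda\in(0,1)$ such that the following hold for every word $h$, of any length $\ell$.*

1. *On $\mathcal C$, $\sup K_h1\le G\inf K_h1$ and $o_y\ge p$. In particular, $F_S\ge p$.*
2. *With $\psi=K_h1$, the Markov kernel $Q\chi=K_{y,u}(\psi\chi)/K_{y,u}\psi$ satisfies $Q(m,\cdot)\ge\lambda\zeta(\cdot)$ on $\mathcal C$ for some probability measure $\zeta$.*
3. *If $h'$ ends in $h$, then $|F_S(y\mid h')-F_S(y\mid h)|\le(1-\lambda)^\ell$. Likewise, under any policy, if $t>\ell$ and the history ends in $h$, the conditional probability of $y_t=y$ is within $(1-\lambda)^\ell$ of $F_S(y\mid h)$.*

*Proof.* For $g:\mathbb R^{d_x}\to[0,1]$, let $I(m)=\int\varphi(x-m)g(x)\,dx$. Hölder's inequality with exponents $4/3$ and $4$ gives $I(m)\le C_0I(m')^{3/4}$ on $\mathcal C$, where $C_0=e^{6d_xB^2}$. Hence
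$$
\sup I/\inf I\le C_0^{4/3}I(0)^{-1/3}.
$$
Put $G=C_0^2p_0^{-1/2}$. Suppose that $\psi>0$ and $\sup\psi\le G\inf\psi$, and take $g(x)=O(y\mid x)\psi(f(x,u))/\sup\psi$. Then $I(0)\ge p_0/G$, so the displayed ratio is at most $G$. Induction from $\psi=1$ proves part 1, with $p=p_0/G$.

Choose a centered ball $D$ with Gaussian mass at least $1-p_0/2$. There is $c_1\in(0,1)$ with $\varphi(x-m)\ge c_1\varphi(x)$ for $x\in D$ and $m\in\mathcal C$. Since $K_{y,u}\psi\le\sup\psi$,
$$
Q(m,E)\ge\frac{c_1}G\int_D\varphi(x)O(y\mid x)\mathbf 1\{f(x,u)\in E\}\,dx.
$$
The measure on the right has mass at least $\lambda=c_1p_0/(2G)$. This proves part 2.

Finally, $K_ho_y/K_h1=Q_1\cdots Q_\ell\,o_y$ for kernels as in part 2. Its oscillation on $\mathcal C$ is therefore at most $(1-\lambda)^\ell$. By Bayes' rule, each probability in part 3 is a weighted average of this function. ∎

**Lemma A.2 (Scales of the input kernel).** *There are mutually orthogonal projections $P_0,P_1,\dots$ in the RKHS such that, for all $u$,*
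$$
k_u=\sum_jP_jk_u,\qquad\operatorname{rank}P_j\le C2^{\alpha j},\qquad\|P_jk_u\|\le C2^{-(1-\alpha)j/2}.
$$

*Proof.* Let $U_t=I+\sum_{i\le t}k_{u_i}k_{u_i}^\top$, where $u_i$ maximizes $\|U_{i-1}^{-1/2}k_u\|^2$. These maxima $a_i\le1$ are nonincreasing, and $\sum_{i\le t}\log(1+a_i)=\log\det U_t\le2\Gamma_t$. Hence $\|U_t^{-1/2}k_u\|^2\le4\Gamma_t/t$ for all $u$.

Let $E_t$ be spanned by the eigenvectors of $U_t$ with eigenvalue at least $2$. Then
$$
\dim E_t\le2\Gamma_t/\log2,\qquad\operatorname{dist}(k_u,E_t)^2\le8\Gamma_t/t.
$$
Let $P_j$ project onto the orthogonal complement of $\sum_{i<j}E_{2^i}$ in $\sum_{i\le j}E_{2^i}$. ∎

Fix $\Lambda\ge B$. Let $\mathcal A$ be the Banach space of complex power series $\psi(m)=\sum_b\psi_bm^b$ with norm $\|\psi\|_{\mathcal A}=\sum_b|\psi_b|\Lambda^{|b|}$, where $b\in\mathbb N_0^{d_x}$. We write $\|\cdot\|_\infty$ for the supremum on $\mathcal C$.

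The Hermite expansion is $\varphi(x-m)=\sum_am^ae_a(x)$, with $e_a=\varphi\,\mathrm{He}_a/a!$ and $\int|e_a|\le1/\sqrt{a!}$. Consequently,
$$
\|K_{y,u}\psi\|_{\mathcal A}\le C_1\|\psi\|_\infty,\qquad C_1=\sum_a\Lambda^{|a|}/\sqrt{a!}. \tag{7}
$$

**Lemma A.3 (Complex perturbations).** *There is $C_2=C_2(\Lambda)\ge1$ with the following property. Let $h$ have length $\ell$, write $K_t=K_{y_t,u_t}$, and let $D_t$ be operators on $\mathcal A$ of norm at most $r\le1/(2C_2)$. Then*
$$
(1-C_2r)^{\ell+1}\le\frac{|(K_1+D_1)\cdots(K_\ell+D_\ell)1(0)|}{K_h1(0)}\le(1+C_2r)^{\ell+1}.
$$

*Proof.* Let $\psi_t=K_t\cdots K_\ell1$, and let $\tilde\psi_t$ be its perturbed version, with $\psi_{\ell+1}=\tilde\psi_{\ell+1}=1$. Lemma A.1 gives $\psi_t\ge(p/G)\|\psi_{t+1}\|_\infty$. Put $C_3=(3C_1+2)G/p$ and $C_2=2C_3G/(p\lambda)$.

By backward induction, we construct nonzero scalars $N_t$ and functions $\chi_t$ such that
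$$
\tilde\psi_t=N_t\psi_t(1+\chi_t)\ \text{ on }\mathcal C,\qquad\|\chi_t\|_\infty\le C_2r,\qquad\|\tilde\psi_t\|_{\mathcal A}\le C_3|N_t|\|\psi_t\|_\infty.
$$
Start with $N_{\ell+1}=1$ and $\chi_{\ell+1}=0$. For the step, take $Q_t$ and $\zeta_t$ from Lemma A.1. Then
$$
\frac{\tilde\psi_t}{N_{t+1}\psi_t}=1+Q_t\chi_{t+1}+\frac{D_t\tilde\psi_{t+1}}{N_{t+1}\psi_t}.
$$
The last term has modulus at most $rC_3G/p=\lambda C_2r/2$. Also, $|Q_t\chi_{t+1}-\lambda\zeta_t(\chi_{t+1})|\le(1-\lambda)C_2r$. Set $N_t=N_{t+1}(1+\lambda\zeta_t(\chi_{t+1}))$. This gives
$$
\|\chi_t\|_\infty\le\frac{(1-\lambda/2)C_2r}{1-\lambda C_2r}\le C_2r.
$$
By (7), $rC_3\le1$ and $|N_{t+1}|\le2|N_t|$,
$$
\|\tilde\psi_t\|_{\mathcal A}\le(\tfrac32C_1+rC_3)|N_{t+1}|\|\psi_{t+1}\|_\infty\le C_3|N_t|\|\psi_t\|_\infty.
$$
This completes the induction. The lemma follows because $|N_t/N_{t+1}-1|\le C_2r$. ∎

**Proof of Theorem 2.4.**

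*Step 1: Coordinates.* The operator $E_{a,b}\psi=\Lambda^{|b|-|a|}\psi_bm^a$ has norm one on $\mathcal A$, and
$$
K_{y,u}=\sum_{a,b}\Lambda^{|a|-|b|}\Big(\int e_a(x)O(y\mid x)f(x,u)^b\,dx\Big)E_{a,b}.
$$
The integral is the inner product of $k_u^{\otimes|b|}$ with
$$
\int e_a(x)O(y\mid x)\bigotimes_lf_l(x,\cdot)^{\otimes b_l}\,dx.
$$
The norms of these tensors, summed over $y$, are at most $B^{|b|}/\sqrt{a!}$.

Expand each factor $k_u$ by Lemma A.2, and encode $y$ by a coordinate vector of $\mathbb R^{\mathcal Y}$. Index the terms by $i=(a,b,\mathbf j)$, with $\mathbf j\in\mathbb N_0^{|b|}$, and write $|\mathbf j|$ for the sum of its entries. After normalizing, we obtain
$$
K_{y,u}=\sum_i\langle W_i,\phi_i(y,u)\rangle E_i,\qquad\|E_i\|=1,\quad\|\phi_i(y,u)\|\le1,\quad\|W_i\|\le\rho_i. \tag{8}
$$
Only $W_i\in\mathbb R^{n_i}$ depends on the system, and
$$
n_i\le|\mathcal Y|C^{|b|}2^{\alpha|\mathbf j|},\qquad\rho_i=\frac{\Lambda^{|a|}}{\sqrt{a!}}\Big(\frac{CB}\Lambda\Big)^{|b|}2^{-(1-\alpha)|\mathbf j|/2}.
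$$

We may assume $\alpha'=\alpha+\varepsilon/2<1$. Choose $q\in(0,1/3)$ with $\alpha(1-\alpha')<(1-\alpha)\alpha'(1-2q)$. For large $\Lambda$,
$$
\sum_i\big(\rho_i^q+n_i^{1-\alpha'}\rho_i^{2\alpha'(1-2q)}\big)<\infty. \tag{9}
$$
Indeed, each sum over $\mathbf j$ is a product of $|b|$ convergent geometric series that do not depend on $\Lambda$. Large $\Lambda$ then makes the sum over $b$ converge, and the factorial handles the sum over $a$. Fix such a $\Lambda$. In particular, (8) converges in operator norm.

*Step 2: Finitely many reference systems.* Let $r\le1/(2C_2)$ be a positive constant, to be chosen below. By dominated convergence, there is $\delta\in(0,1)$ such that the sum in (9) is at most $r$ when $\rho_i$ is replaced by $\bar\rho_i=\min\{2\rho_i,\delta\}$.

Only finitely many $i$ have $2\rho_i>\delta$, and each $W_i$ lies in a finite-dimensional ball. There are therefore $M_0$ reference systems in $\mathcal S$, with $M_0$ independent of $T$, such that every $S\in\mathcal S$ has a reference with
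$$
\|W_i-W_i^0\|\le\bar\rho_i\quad\text{for all }i.
$$

*Step 3: Taylor expansion.* Fix a reference system, a window $h$ and an output $y$. Put $(y_{L+1},u_{L+1})=(y,u_\circ)$ for a fixed $u_\circ$. The numerator of (6) is then a product of $L+1$ operators applied to $1$, and the denominator uses the first $L$ of them.

Add $\sum_iz_{t,i}E_i$ to the $t$-th operator, and call the resulting ratio $\Psi(z)$. On the polydisc $|z_{t,i}|\le\bar\rho_i^q$, each perturbation has norm at most $r$. By Lemma A.3, the denominator does not vanish there, and
$$
|\Psi|\le\Omega:=e^{3C_2r(L+2)}.
$$
In any finite set of variables, $\Psi$ is thus a holomorphic rational function.

For a finitely supported multi-index $\mu=(\mu_{t,i})$, write $\bar\rho^\mu=\prod_{t,i}\bar\rho_i^{\mu_{t,i}}$, and similarly for other sequences. Cauchy's estimate bounds the Taylor coefficients, which are real, by $|\Psi_\mu(h,y)|\le\Omega\bar\rho^{-q\mu}$. Moreover, for nonnegative $x_i$ with $\sum_ix_i\le r$,
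$$
\sum_\mu x^\mu=\prod_i(1-x_i)^{-(L+1)}\le\Omega_1:=e^{2r(L+1)}. \tag{10}
$$

The system $S$ corresponds to $z_{t,i}=\langle W_i-W_i^0,\phi_i(y_t,u_t)\rangle$, for which $|z_{t,i}|\le\bar\rho_i$. We claim that
$$
F_S(y\mid h)=\sum_\mu\Psi_\mu(h,y)z^\mu.
$$
The Taylor series equals $\Psi(z)$ when finitely many variables are nonzero. The general case follows by truncation: the operators converge in norm, and the series converges absolutely by (10).

*Step 4: Features.* Define
$$
\Phi_\mu(h)=\Omega^{-1}\Psi_\mu(h,y)\,\bar\rho^{(1-q)\mu}\bigotimes_{t,i}\phi_i(y_t,u_t)^{\otimes\mu_{t,i}},\qquad
\theta_\mu=\Omega\,\bar\rho^{-(1-q)\mu}\bigotimes_{t,i}(W_i-W_i^0)^{\otimes\mu_{t,i}}.
$$
These vectors have dimension $n^\mu$ and satisfy
$$
\|\Phi_\mu(h)\|\le\bar\rho^{(1-2q)\mu},\qquad\|\theta_\mu\|\le\Omega\bar\rho^{q\mu},\qquad F_S(y\mid h)=\sum_\mu\langle\theta_\mu,\Phi_\mu(h)\rangle.
$$
Let $\Phi$ be the direct sum over all $\mu$, all $y$ and all references, divided by $(M_0|\mathcal Y|\Omega_1)^{1/2}$. By (10), $\|\Phi\|\le1$, and every $F_S(y\mid\cdot)$ has a parameter of norm at most $(M_0|\mathcal Y|)^{1/2}\Omega\Omega_1$.

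The operator $\Sigma(I+\Sigma)^{-1}$ is bounded above by both $I$ and $\Sigma$. Take its trace on each summand and use $\min\{v,v'\}\le v^{1-\alpha'}v'^{\alpha'}$. With (10), this gives
$$
\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big)\le M_0|\mathcal Y|\sum_\mu\min\{n^\mu,T\bar\rho^{2(1-2q)\mu}\}\le M_0|\mathcal Y|\Omega_1T^{\alpha'}.
$$
Since $L=O(\log T)$ and $C_2$ does not depend on $r$, a small constant $r$ ensures $\Omega\Omega_1\le T^{\varepsilon/4}$. Both claims follow for large $T$. ∎

## B Proofs

Write $F^*$ for the predictor of the true system.

### B.1 Reduction to the window model

**Lemma B.1.** *Let $F=F_S$ with $S\in\mathcal S$.*

1. *In the window MDP of $F$, run an experiment $e=(\pi,h)$ when the real window is $h'$. The probability of every path of stored windows is within a factor $2G$ of its probability under $\mathbb P_F^e$.*
2. *$\max v_F-\min v_F\le3GL$.*
3. *$TA(F^*)\le TA^*+CL$.*

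*Proof.* Part 1. Fix an output sequence. It determines the inputs, which are the same in both cases. Only the first $\ell\le L$ factors of the two path probabilities differ. Let $z$ be the word of these first $\ell$ pairs.

By Lemma A.1, replacing each window by the full word beginning with $h$ changes each factor by a relative amount $O(T^{-4})$. The resulting product telescopes to $K_hK_z1(0)/K_h1(0)$, which is an average of $K_z1$ over $\mathcal C$. The same holds for $h'$. Two such averages differ by a factor of at most $G$.

Part 2. Normalize $\min v_F=v_F(h)=0$. Equation (3) gives $\mathbb E_F^{(\pi_F,h)}v_F(h_L)\le L$. Run this experiment from any $h'$. After $L$ steps the real and stored windows agree. Hence (3) and part 1 give $v_F(h')\le L+2GL$.

Part 3. Consider any policy on the true system and any interval of length $T$. Condition on the initial state of the interval, the earlier history and the policy's random seed. The inputs are then functions of the outputs in the interval.

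Round these inputs to $\mathcal U_T$. Each state transition changes by $O(T^{-2})$ in total variation, so the expected cost changes by $O(1)$. After the first $L+1$ steps, the conditional output probabilities are within $T^{-4}$ of $F^*$. Summing the Bellman inequality from (3) and using part 2 shows that the interval costs at least $TA(F^*)-CL$ in expectation. Average over consecutive intervals. ∎

**Lemma B.2 (Warm-up).** *For each constant $\tau>0$, the agent can use $O(\log T)$ steps to construct a set $\mathcal M_0$ whose members differ pointwise by at most $\tau$ on $\mathcal W$. It contains $F^*$ with probability at least $1-T^{-2}$.*

*Proof.* Choose a constant $\ell$ with $(1-\lambda)^\ell\le\tau/16$. For words of length $\ell$, the numerator and denominator of (6) are probabilities. Changing the inputs changes each by at most $C\sum_t\|k_{u_t}-k_{u'_t}\|$. The denominator is at least $p^\ell$.

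Hence there is a finite set $\mathcal U_0$, independent of $T$, such that
$$
|F_S(y\mid h)-F_S(y\mid h^\circ)|\le\tau/8
$$
for every $S$. Here $h^\circ$ consists of the last $\ell$ pairs of $h$, with inputs rounded to $\mathcal U_0$. Include $\mathcal U_0$ in $\mathcal U_T$.

After $L+1$ steps with input $u_\circ$, play each sequence in $\mathcal U_0^\ell$ a total of $\lceil C\log T\rceil$ times, recording the next output after each trial. Every output sequence has conditional probability at least $p^\ell$ in each trial. When $h^\circ$ occurs, the next output has conditional probabilities within $\tau/16$ of $F^*(\cdot\mid h^\circ)$.

Apply Azuma's inequality to the counts and to the centered output indicators. For large $C$, with probability $1-T^{-2}$, all empirical conditional frequencies are within $\tau/4$ of $F^*(y\mid h^\circ)$. Let $\mathcal M_0$ contain those $F_S$ for which $F_S(y\mid h)$ is within $\tau/2$ of the frequency at $h^\circ$, for all $y$ and $h\in\mathcal W$. ∎

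**Idealization.** After the warm-up, Lemma A.1 couples the true outputs to the window MDP of $F^*$, with total failure probability $O(T^{-3})$. By Lemma B.1, $L$ steps of the input $u_\circ$ contract total variation by a factor $1-1/(2G)$. The first part of a block therefore ends within $T^{-4}$ of a fixed distribution on windows, whatever the past.

At a cost of $O(1)$ in expected regret, we may thus assume that outputs follow $F^*$ exactly, and that the experiments of a phase produce i.i.d. data given the earlier phases. Note also that every phase that starts has $nH_j\le T$, because phase $j-1$ took at least $MnH_{j-1}$ steps.

### B.2 Proof of Theorem 3.1

**Lemma B.3 (Exponential moments).** *Let $(h_t)$ be a time-homogeneous Markov chain and $0\le g\le b$. Suppose that, from every start,*
$$
Le^{Lb}\,\mathbb E\sum_{t=L}^{L+H-1}g(h_t)\le\tfrac12.
$$
*Then $\mathbb E\exp\big(\sum_{t<L+H}g(h_t)\big)\le2e^{Lb}$ from every start.*

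*Proof.* The first $L$ terms sum to at most $Lb$. Split the remaining times into residue classes modulo $L$. By Jensen's inequality, it suffices to show $\mathbb E\prod_{t\in J}(1+z_t)\le2$ for each class $J$, where
$$
z_t=e^{Lg(h_t)}-1\le Le^{Lb}g(h_t).
$$
Expand the product. In each term, the first time and all gaps between successive times lie in $[L,L+H-1]$. By the Markov property, the terms of degree $r$ have total expectation at most $2^{-r}$. Sum over $r\ge0$. ∎

Put $q=10/\varepsilon$. For two predictors $F,F'$, write $d(h)=\max_y|F(y\mid h)-F'(y\mid h)|$. Taylor's theorem gives
$$
\sum_yF'(y\mid h)\Big(\frac{F'(y\mid h)}{F(y\mid h)}\Big)^{2q}=\sum_yF\Big(1+\frac{F'-F}F\Big)^{2q+1}\le e^{C_qd(h)^2}, \tag{11}
$$
because $F\ge p$ and the linear terms sum to zero. We run the warm-up with a constant $\tau$ so small that $e^{(L+1)\tau/p}\le\sqrt\kappa$ and $e^{C_qL\tau^2}\le\sqrt\kappa$.

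**Lemma B.4 (One design serves all surviving models).** *In every phase $j$, for all $F,F'\in\mathcal M_j$ and $e\in\mathcal E_j$:*

1. *$\mathbb E^e_{F'}g(h_t)\le\sqrt\kappa\,\mathbb E^e_Fg(h_t)+T^{-4}$ for all $t<L+H_j$ and $g:\mathcal W\to[0,1]$.*
2. *$\mathbb E_F^e\sum_{t=L}^{L+rH_j-1}s_j(h_t)^2\le r\Delta$ for all integers $r\ge1$.*

*Proof.* Part 1 holds for $j=0$, since the likelihood ratio is at most $(1+\tau/p)^{L+1}\le\sqrt\kappa$.

*Part 1 implies part 2.* Let $\bar X_e=\mathbb E^e_{\bar F}\sum_{t=L}^{L+H_j-1}\Phi(h_t)\Phi(h_t)^\top$. Differentiate $\log\det V_j$ at the optimal design in the direction of $e$. With (2), this gives
$$
\mathbb E^e_{\bar F}\sum_{t=L}^{L+H_j-1}s_j(h_t)^2=\operatorname{tr}(V_j^{-1}\bar X_e)\le\frac{\operatorname{tr}\big(V_j^{-1}(V_j-I)\big)}n\le\frac\Delta\kappa.
$$
By part 1, the same expectation under $F$ is at most $\Delta/\sqrt\kappa+T^{-3}\le\Delta$. This holds for every starting window. Conditioning at times $0,H_j,\dots,(r-1)H_j$ proves part 2.

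*Part 2 implies part 1 for the next phase.* Let $F,F'\in\mathcal M_{j+1}$. Then $d\le\min\{\tau,2\beta s_j\}$. For every $e\in\mathcal E_{j+1}\subset\mathcal E_j$,
$$
\mathbb E^e_{F'}\sum_{t=L}^{L+H_{j+1}-1}d(h_t)^2\le8\beta^2\Delta\le\kappa^{-1}.
$$
Lemma B.3 applies to $g=C_qd^2$. With $J=C_q\sum_{t<L+H_{j+1}}d(h_t)^2$, it gives $\mathbb E^e_{F'}e^J\le2\sqrt\kappa$.

Let $\mathcal L$ be the likelihood ratio of $F'$ to $F$ over these steps. By (11), $\mathbb E^e_{F'}[\mathcal L^{2q}e^{-J}]\le1$. Cauchy–Schwarz then gives $\mathbb E^e_{F'}\mathcal L^q\le(2\sqrt\kappa)^{1/2}\le T$. Therefore
$$
\mathbb P^e_{F'}(\mathcal L>\sqrt\kappa)\le T\kappa^{-q/2}=T^{-4},
$$
which proves part 1 for phase $j+1$. ∎

**Lemma B.5 (Pointwise confidence intervals).** *Suppose that $F^*\in\mathcal M_j$ and that phase $j$ is completed. With conditional probability at least $1-T^{-2}$,*
$$
|\hat F_j(y\mid h)-F^*(y\mid h)|\le\beta s_j(h)\qquad\text{for all }y\in\mathcal Y,\ h\in\mathcal W.
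$$

*Proof.* Fix $y$ and one group. Write $V=V_j$, and let $\theta^*$ represent $F^*(y\mid\cdot)$. With sums over the last $H_j$ steps of block $i$, define
$$
X_i=\sum_t\Phi(h_t)\Phi(h_t)^\top,\qquad Y_i=\sum_t\Phi(h_t)\big(\mathbf 1\{y_t=y\}-F^*(y\mid h_t)\big),
$$
$$
Z_i=V^{-1/2}(X_i+I/n)V^{-1/2}.
$$
The vector $Y_i$ is a sum of martingale differences, so $\mathbb EY_i=0$ and $\mathbb EY_iY_i^\top\preceq\mathbb EX_i$.

*Contraction.* Apply Lemma B.1(1) and Lemma B.4(1), in both directions, to $g=\langle v,\Phi\rangle^2$ for unit vectors $v$. Since $nH_jT^{-4}\le T^{-3}$,
$$
\frac1{\kappa n}I\preceq\mathbb EZ_i\preceq\frac\kappa nI. \tag{12}
$$
Next, $s_j^2\le\kappa^{-4}$ by (2). Lemma B.4(2) allows us to apply Lemma B.3 with $g=\kappa^4s_j^2/L$ and $b=1/L$. Together with Lemma B.1(1), this gives
$$
\mathbb E\exp\Big(\kappa^4\sum_ts_j(h_t)^2/L\Big)\le4eG.
$$
We always have $\|Z_i\|\le\sum_ts_j(h_t)^2+1/n\le T$. By Markov's inequality, $\|Z_i\|\le8\kappa^{-4}L\log T$ except with probability $T^{-6}$. Using $Z_i^2\preceq\|Z_i\|Z_i$, we obtain
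$$
\gamma\,\mathbb EZ_i^2\preceq\gamma\Big(\frac{8L\log T}{\kappa^3n}+T^{-4}\Big)I\preceq\frac1{\kappa n}I.
$$
Hence $\mathbb E(I-\gamma Z_i)^2\preceq(1-\vartheta)I$, where $\vartheta=\gamma/(\kappa n)=2\log T/n$.

*Error in one direction.* By (4), the error $\mathbf e_i=V^{1/2}(\theta_i-\theta^*)$ satisfies
$$
\mathbf e_i=(I-\gamma Z_i)\mathbf e_{i-1}+\gamma V^{-1/2}(Y_i-\theta^*/n).
$$
Fix a unit vector $v_n$, and define $v_{i-1}=(I-\gamma Z_i)v_i$. The vector $v_i$ depends only on blocks after $i$, so $\mathbb E\|v_i\|^2\le(1-\vartheta)^{n-i}$. Unrolling gives
$$
\langle v_n,\mathbf e_n\rangle=\langle v_0,\mathbf e_0\rangle+\gamma\sum_{i=1}^n\langle v_i,V^{-1/2}Y_i\rangle-\frac\gamma n\sum_{i=1}^n\langle v_i,V^{-1/2}\theta^*\rangle.
$$
We bound the three terms in $L^2$.

- The first is at most $T^{-1}\sqrt{2T}\,\kappa^3\le1$.
- The summands of the second are orthogonal, because $Y_i$ has mean zero and is independent of later blocks. By (12), its squared norm is at most $\gamma^2\kappa/(n\vartheta)=2\kappa^3\log T$.
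- The third is at most $(\gamma/n)\kappa^3(2/\vartheta)=2\kappa^4$.

The total is at most $3\kappa^4=\beta/2$. Take $v_n=V^{-1/2}\Phi(h)/s_j(h)$. By Chebyshev's inequality, each group has error at most $\beta s_j(h)$ with probability at least $3/4$. The median fails with probability at most $e^{-M/8}$. Since $|\mathcal W|=e^{O(\log^2T)}$, a union bound finishes the proof. ∎

**Proof of Theorem 3.1.** Suppose that $F^*\in\mathcal M_j$ and that the event of Lemma B.5 holds. Then $F^*\in\mathcal M'_j$.

For $F\in\mathcal M'_j$, the total variation distance between $F(\cdot\mid h)$ and $F^*(\cdot\mid h)$ is at most $\min\{1,|\mathcal Y|\beta s_j(h)\}$. The minimum in (3) has oscillation at most $4GL$ as a function of $y$.

Follow $\pi_F$ under $F^*$ for $N=rH_j$ steps from any real window. Telescope (3), bounding the first $L$ prediction errors by one. For the others, use Cauchy–Schwarz and Lemma B.4(2). This gives
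$$
\mathbb E\sum_{t<N}c(y_t,u_t)\le NA(F)+CL^2+4GL|\mathcal Y|\beta N\sqrt{\Delta/H_j}\le N\big(A(F)+\delta_j\big)+CL^2. \tag{13}
$$
Letting $r\to\infty$ shows that $A(F^*)\le A(F)+\delta_j$ for all $F\in\mathcal M'_j$. Hence $F^*\in\mathcal M_{j+1}$. By induction, $F^*$ survives and all confidence intervals hold, except with probability $O(T^{-2}\log T)$. Failures contribute $O(1)$ to the regret.

Every $F\in\mathcal M_{j+1}$ has $A(F)\le A(F^*)+\delta_j$. Condition on a history in which the warm-up and phases $0,\dots,j$ succeeded. A block of phase $j+1$ has $O(L^2)$ preparatory steps, followed by $2H_j$ steps covered by (13). Its expected cost, in excess of $A(F^*)$ per step, is at most $CL^2+4H_j\delta_j$. Moreover,
$$
nH_j\delta_j=\kappa^6\sqrt{nH_jT^\alpha}\le\kappa^6T^{(1+\alpha)/2}.
$$
Blocks of phase $0$ have length $O(L^2)$, and a final incomplete block has length at most $O(L^2)+T/n$. The schedule is deterministic, with $O(\log T)$ phases of at most $Mn$ blocks each. Adding the warm-up and using Lemma B.1(3),
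$$
R_T\le CM\log T\,\big(nL^2+\kappa^6T^{(1+\alpha)/2}\big)\le\kappa^7T^{(1+\alpha)/2}\le T^{(1+\alpha)/2+\eta}
$$
for large $T$. ∎

### B.3 Proofs of Theorems 3.2 and 3.3

We return to the original scaling of the state.

**Lemma B.6.** *Assume (5), and let $\omega$ be a random index of a system. Suppose that, given the past, $y_t$ is Bernoulli with mean $\mathsf N(r_t^\omega)$, where $r_t^\omega$ is a function of $u_0,\dots,u_{t-1}$ and $|r_t^\omega|\le a\le1$. Suppose also that each system has $A^*\le1-\mathsf N(a)$, and that every input sequence satisfies*
$$
\sum_{t<T}\mathbb E_\omega(r_t^\omega)^2\le\tfrac1{100}\min\{1,Ta^2\}.
$$
*Then every algorithm has $R_T\ge Ta/4$ for some $\omega$.*

*Proof.* Let $\mathbb P_0$ be the law of the interaction when the outputs are fair coins, and let $\mathbb P_\omega$ be its law under system $\omega$. Put $Z_\omega=\sum_{t<T}|r_t^\omega|/(Ta)\in[0,1]$. By Cauchy–Schwarz, its mean under $\mathbb P_0$, averaged over $\omega$, is at most $0.1$.

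For $|r|\le1$, we have $|\mathsf N(r)-\frac12|\le0.4|r|$ and $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\mathsf N(r)))\le r^2$. The chain rule and Pinsker's inequality bound the average total variation distance between $\mathbb P_0$ and $\mathbb P_\omega$ by $0.1$. So the averaged mean of $Z_\omega$ under $\mathbb P_\omega$ is at most $0.2$.

Since $\mathsf N(a)-\frac12\ge0.34a$, the average regret is at least $(0.34-0.4\cdot0.2)Ta\ge Ta/4$. ∎

**Proof of Theorem 3.2.** By compactness, some probability measure $\xi$ on $\mathcal U$ maximizes the determinant of $V=I+T\int k_uk_u^\top\,d\xi$. Put $D=\operatorname{tr}(I-V^{-1})\le T$. First-order optimality gives
$$
\langle k_u,V^{-1}k_u\rangle\le D/T\quad\text{for all }u,
$$
with equality $\xi$-almost everywhere.

The eigenvectors of $V$ with eigenvalue at least $2$ span a space of dimension at most $2D$. Every $k_u$ has squared distance at most $2D/T$ from it. Fischer's determinant inequality, applied to this space and its complement, yields
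$$
\Gamma_T\le D\big(1+\log(1+T)\big).
$$
In an infinite-dimensional RKHS, $\Gamma_T/\log T\to\infty$. Hence $D\ge100$ for large $T$.

Let $c_1=\min\{0.1,B/\sqrt{1+\sigma^2}\}$ and $a=c_1\sqrt{D/T}$. For $\omega\sim\xi$, define
$$
r^\omega(u)=\frac{aT}D\langle k_\omega,V^{-1}k_u\rangle.
$$
Then $|r^\omega|\le a=r^\omega(\omega)$ and $\|r^\omega\|_k^2\le a^2T/D=c_1^2$. Also, $\mathbb E_\omega r^\omega(u)^2\le a^2/D$ for every $u$, because $T\int k_\omega k_\omega^\top d\xi\preceq V$.

Set $f_1(x,u)=\sqrt{1+\sigma^2}\,r^\omega(u)$, and let the other coordinates vanish. Then $y_{t+1}$ has conditional mean $\mathsf N(r^\omega(u_t))$, and the constant input $\omega$ has average cost $1-\mathsf N(a)$. Lemma B.6 gives $R_T\ge c_1\sqrt{TD}/4$ for some $\omega$. ∎

**Proof of Theorem 3.3.** The Matérn-$\nu$ RKHS on $\mathbb R^4$ is the Sobolev space $H^{\nu+2}$, with an equivalent norm (Wendland, 2004, Chapter 10). Fix an integer $r\ge\nu+2$ and a smooth compactly supported $\chi$ equal to one on $[0,1]^4$. There is $\gamma_0\in(0,1)$ such that $\chi g$ restricts to an element of $\mathcal G$ whenever $g$ has $C^r$ norm at most $\gamma_0$ on the support of $\chi$.

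*Construction.* Fix an integer $\ell\ge2$ with $2r/\ell<\eta$. Let $\omega_i\in[\frac{2i-1}{2\ell},\frac{2i}{2\ell}]$ for $i=1,\dots,\ell$, with indices read cyclically, and put
$$
P_\omega(u',u)=\prod_{i=1}^\ell\big((u'-\omega_i)^2+(u-\omega_{i+1})^2\big).
$$
Let $b:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $b(0)=1$. With $\delta=T^{-1/\ell}$ and $a=\gamma_1\delta^{2r}$, take $f=\chi g$, where
$$
g(x,u)=\Big(a\,b\big(x^{(2)}/\delta^2\big),\ \ \gamma_1x^{(2)}+\gamma_2P_\omega\big(x^{(3)}/\gamma_1,u\big),\ \ \gamma_1u\Big).
$$
Choose $\gamma_1>0$ small, and then $\gamma_2>0$ small, both independent of $T$ and $\omega$. The $C^r$ norm of $g$ is then at most $\gamma_0$, so $f\in\mathcal G$. The state stays in $[0,1]^3$, and for $t\ge1$,
$$
x^{(2)}_{t+1}=\gamma_1x^{(2)}_t+\gamma_2P_\omega(u_{t-1},u_t).
$$
Cycling through $\omega_1,\dots,\omega_\ell$ drives $x_t^{(2)}$ to $0$ and $x_t^{(1)}$ to $a$. Hence $A^*\le1-\mathsf N(a)$.

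*Only the correct sequence gives a signal.* Suppose $x^{(1)}_{t+2}\ne0$ with $t\ge\ell$. Then $x^{(2)}_{t+1}\le\delta^2$. All terms in the recursion are nonnegative, so $P_\omega(u_{s-1},u_s)=O(\delta^2)$ for $t-\ell<s\le t$.

The zeros of $P_\omega$ are $1/(2\ell)$-separated. Each of these pairs is therefore within $C_\ell\delta$ of some $(\omega_i,\omega_{i+1})$. For small $\delta$, successive pairs have successive indices. Thus the vector $(u_{t-\ell+1},\dots,u_t)$, sorted increasingly, is within $C_\ell\delta$ of $\omega$ in the maximum norm.

Draw $\omega$ uniformly from a $3C_\ell\delta$-separated grid with at least $c_\ell\delta^{-\ell}=c_\ell T$ points. For any input sequence and any time $t\ge\ell+2$, at most one grid point has $x_t^{(1)}\ne0$. With $r_t^\omega=x_t^{(1)}$,
$$
\sum_{t<T}\mathbb E_\omega(r_t^\omega)^2\le a^2(\ell+2+1/c_\ell)\le\tfrac1{100}\min\{1,Ta^2\}
$$
for large $T$. Lemma B.6 gives $R_T\ge\gamma_1T^{1-2r/\ell}/4\ge T^{1-\eta}$ for some $\omega$ and all large $T$. ∎
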